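# Least Inferable Finite-Memory Policies for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that repeats a task under observation gradually reveals its transition probabilities. If its policy is stationary, $N$ observed transitions reduce the observer's squared error to order $1/N$. We determine how much the agent can gain from history dependence. The observer estimates the agent's transition frequencies over a future window of its own choice, which for stationary policies amounts to the usual estimation problem. In every Markov decision process, at every observed state where a reachability task leaves the agent a choice, we show that the minimax error for policies with $m$ memory states has order
$$N^{-1/\kappa(m)},\qquad \kappa(m)=\lfloor\log_2 m\rfloor+\lceil\log_2 m\rceil+1 .$$
Thus $b$ bits of memory give the rate $N^{-1/(2b+1)}$. One explicit policy attains this rate at all such states, even if the observer knows the policy and reads its memory. Conversely, we construct an observer that matches the rate from the transitions alone, with no mixing assumption and no logarithmic loss in $N$.

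## I. Introduction

We study an agent that performs the same task many times in a stochastic environment, watched by an adversary who wants to know how it will behave. Karabag, Ornik, and Topcu [1] modeled such an agent by a Markov decision process (MDP) with a reachability constraint. They synthesized policies that minimize a Fisher-information measure of what the observer learns about the transition probabilities. They required stationarity at the observed states, since otherwise there is no fixed parameter to estimate, and left open the design of policies that mislead the observer by changing over time.

The restriction is significant. A stationary policy can only affect the constant in an error of order $1/N$. To ask whether history dependence does more, we need an inference problem that remains meaningful when the policy changes. We let the observer choose a future window and estimate the transition frequencies in it. The agent must then be hard to infer on every time scale at once.

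We solve this problem for every memory size. One bit raises the error from $N^{-1}$ to $N^{-1/3}$, two bits raise it to $N^{-1/5}$, and $m$ memory states raise it to $N^{-1/\kappa(m)}$. Every individual path still satisfies the reachability constraint. For almost-sure reachability we also determine the dependence on the MDP, within a factor $O(\kappa(m)^2)$. The information measure of [1] remains in the answer, but only through its $\kappa(m)$-th root.

The agent's strategy is to assign a separate time scale to each bit. The harder part is to prove that nothing is better, because a Markov chain with $m$ states can have $m-1$ time scales. We show that averages can fluctuate slowly only if the memory dwells in sets containing at most half of its states. A recursive observer exploits these periods without ever identifying a memory state.

Earlier synthesis methods maximize entropy [2], [3], reduce the Fisher information of a stationary policy [1], [4], or adapt to a particular learning observer [5]. They do not give error rates against the best observer for policies with memory. Letting a forecaster choose its window is an idea of Drucker [6], who obtained error $O(1/\log N)$ for arbitrary bounded sequences. Qiao and Valiant [7] proved the matching lower bound, and Liu and Qiao [8] studied restricted prediction times. These are the closest results to ours, and they place no bound on the memory of the sequence. We know of no earlier result giving the rates between $1/N$ and $1/\log N$. Work on hidden Markov prediction, such as [9], bounds the excess loss for the next symbol, which is a different quantity. Our proofs borrow the two-valued martingale of [7], resolvent martingale approximation [10], and the standard correspondence between policies and residence times [11]. Related ideas are the connection between mixing and hitting large sets [12] and gradually increasing commitment in online decisions [13].

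Section II fixes notation and Section III states the problem. Section IV constructs the policies. Section V constructs the observer and combines the bounds. Section VI gives examples and Section VII concludes. The proofs are in Appendices A and B.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x\wedge y=\min(x,y)$. Norms are Euclidean, and $\operatorname{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$.

### A. Markov Decision Processes

Let $\mathcal M=(S,\mathcal A,\mathcal P,s_0)$ be a finite MDP, and let $\mathcal P_{s,a}=(\mathcal P_{s,a,q})_{q\in S}$ be the successor distribution of action $a$ at state $s$. A *path* starts at $s_0$ and terminates when it enters a given set $C_{end}\not\ni s_0$. The agent is then restarted at $s_0$.

For a stationary policy $\pi$, put $\mathcal P^\pi_s=\sum_a\pi_{s,a}\mathcal P_{s,a}$. The *residence time* $x^\pi_{s,a}$ is the expected number of times that $a$ is taken at $s$ on one path.

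An *$m$-memory policy* keeps a memory state with at most $m$ values. The distribution of each action depends on the current state and the memory state. After each transition or restart, a new memory state is drawn from a distribution that depends on the old one and on the event that just occurred, including the action taken. Memory persists between paths. The $1$-memory policies are the stationary policies.

### B. Transition Information

The *transition information* [1] of a successor distribution $p$ is
$$\iota(p)=\Big(\sum_q p_q(1-p_q)\Big)^{-1}=\frac1{1-\|p\|^2}.$$
The empirical distribution of $N$ independent samples from $p$ has mean squared error $1/(\iota(p)N)$.

## III. Problem Statement

Fix a target $C_{reach}\subseteq C_{end}$, a threshold $\nu$, and a set $W\subseteq S\setminus C_{end}$ of observed states. A policy is *admissible* if every path, conditionally on the history and the memory state at its start, terminates almost surely and ends in $C_{reach}$ with probability at least $\nu$. We assume that an admissible stationary policy exists.

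An action $a$ is *usable* at $s$ if $x^\pi_{s,a}>0$ for some admissible stationary $\pi$. We drop from $W$ the states with no usable action. For $w\in W$, define
$$\mathcal D_w=\operatorname{conv}\{\mathcal P_{w,a}: a\text{ usable at }w\},\qquad \Delta_w=\operatorname{diam}\mathcal D_w,\qquad \iota_w=\min_{p\in\mathcal D_w}\iota(p).$$
We call $w$ *free* if $\Delta_w>0$. At the other observed states, the task dictates the transition probabilities.

For a given $w$, let $Y_t$ be the indicator vector of the successor in the $t$-th transition out of $w$. A *window* $I$ is a nonempty set of consecutive indices, and $\bar Y_I$ is the average of $Y_t$ over $I$.

**Definition 1.** An *observer* $O$ with budget $N$ reads $Y_1,Y_2,\dots$ and may randomize. At a time $t\ge0$ of its choice, it announces a window $I=\{t+1,\dots,t+\ell\}\subseteq[N]$ and an estimate $\hat p$. The agent does not see the announcement. The error is
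$$\sigma_w(\pi,O)=\mathbb E\|\hat p-\bar Y_I\|^2 .$$
An *informed observer* also knows $\pi$. When it decides at time $t$, it has seen all states, actions, and memory states up to the $(t+1)$-th arrival at $w$.

Each observed state has its own announcement.

**Problem 1** (Synthesis of Least Inferable Finite-Memory Policies). Let $\Pi_{m,w}$ be the set of admissible $m$-memory policies that almost surely visit $w$ infinitely often. Determine the order of
$$V_w(m,N)=\inf_O\ \sup_{\pi\in\Pi_{m,w}}\sigma_w(\pi,O),$$
and find a policy that forces an error of this order on every observer.

**Example 1.** Let $s_0$ be observed, with two actions that lead directly to two different target states. The agent keeps one bit and takes the first action with probability $1/3$ or $2/3$ according to that bit. After each path it redraws the bit with probability $1/L$.

A window of length $\ell$ has conditional variance of order $1/\ell+\min(\ell/L,L/\ell)$. The best windows have length about $\sqrt L$ or $N$, with errors of order $L^{-1/2}$ and $L/N$. Taking $L=N^{2/3}$ makes both equal to $N^{-1/3}$.

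**Remark 1.** For stationary $\pi$,
$$\sigma_w(\pi,O)=\mathbb E\|\hat p-\mathcal P^\pi_w\|^2+\mathbb E\frac1{\iota(\mathcal P_w^\pi)\,\ell}.$$
With $t$ and $\ell$ near $N/2$, this is the problem of estimating $\mathcal P^\pi_w$, plus a term of the order of the Cramér–Rao bound. For policies with memory, the observer's choice of window is essential. If $\ell$ were prescribed, the agent of Example 1 would take $L=\ell$ and keep the error constant.

## IV. Synthesis of Least Inferable Finite-Memory Policies

Write $b=\lfloor\log_2m\rfloor$ and $\kappa=\kappa(m)$. Then $\kappa=2b+1$ if $m$ is a power of two, and $\kappa=2b+2$ otherwise. We first identify the stationary policies between which the agent can switch.

**Lemma 1.**

(a) An admissible finite-memory policy almost surely takes only usable actions.

(b) Some admissible stationary policy $\pi^\circ$ has positive residence time on every usable action.

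(c) There are admissible stationary policies $\pi^\theta$, $0<\theta<1$, that visit every $w\in W$ with positive probability and have the following property. Each free $w$ has a successor $q(w)$ for which $\theta\mapsto\mathcal P^{\pi^\theta}_{w,q(w)}$ is strictly monotone.

### A. One Policy for All Observed States

The memory state is an integer $z\in\{0,\dots,2^b-1\}$, initially $0$, whose least significant bit is bit $1$. If $m$ is not a power of two, we add an absorbing memory state $\dagger=2^b$. In memory state $z$ the agent follows $\pi^{(z+1)/(m+1)}$ for an entire path, so the policy is admissible.

Choose $A\ge1$ such that, under each of these stationary policies and for each $w\in W$:

- a path visits $w$ with probability at least $1/A$;
- from $w$, the path terminates without returning to $w$ with probability at least $1/A$.

Put $K=N^{1/\kappa}$ and $\rho_i=K^{-2i}$ for $i\in[b]$. Put $\rho_{b+1}=1/(4AN)$ if $\dagger$ is present, and $\rho_{b+1}=0$ otherwise. At each restart with $z\ne\dagger$, at most one *refresh* occurs:

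- with probability $\rho_i-\rho_{i+1}$, a refresh of level $i\in[b]$ redraws bits $1,\dots,i$ uniformly;
- with probability $\rho_{b+1}$, a refresh of level $b+1$ moves the memory to $\dagger$.

**Theorem 2.** For every MDP, task, and $m$, there is $c>0$ with the following property. For every $N$, some admissible $m$-memory policy $\pi$ visits all observed states infinitely often and satisfies
$$\sigma_w(\pi,O)\ge cN^{-1/\kappa}$$
for every free $w$ and every informed observer $O$. For large $N$, the policy above has this property.

### B. A Policy with Explicit Dependence on the MDP

For a single free state and $\nu=1$, a variant of the construction gives universal constants. Put
$$r=\frac1{\Delta_w^2\iota_w},\qquad J=\frac Nr=\Delta_w^2\iota_wN.$$
The midpoint $p$ of a diameter of $\mathcal D_w$ satisfies $1-\|p\|^2\ge\Delta_w^2/4$, so $r\ge1/4$.

**Theorem 3.** There is a universal $c>0$ with the following property. If $\nu=1$, $w$ is free, and $J\ge1$, then some $\pi\in\Pi_{m,w}$ satisfies
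$$\sigma_w(\pi,O)\ge \frac c\kappa\,\Delta_w^2J^{-1/\kappa}$$
for every informed observer $O$.

## V. Bounds on the Estimation Error

The next theorem shows that no use of $m$ memory states improves these rates. It covers arbitrary randomized updates, including updates within a path and updates that depend on unobserved states.

**Theorem 4.** There is a universal $C$ such that $V_w(m,N)\le C\kappa N^{-1/\kappa}$ for every MDP, task, $w$, $m$, and $N$. If $w$ is free and $J\ge1$, then
$$V_w(m,N)\le C\kappa\,\Delta_w^2J^{-1/\kappa}.$$
A single observer, depending only on $\mathcal D_w$ and $N$, attains these bounds for all $m$ that are not powers of two.

Theorems 2–4 together solve Problem 1.

**Corollary 5.** For every fixed MDP, task, memory size $m$, and free state $w$,
$$V_w(m,N)=\Theta\big(N^{-1/\kappa(m)}\big).$$
If $\nu=1$ and $\Delta_w^2\iota_wN\ge1$, then, with universal constants,
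$$\frac c\kappa\ \le\ \frac{V_w(m,N)}{\Delta_w^2\,(\Delta_w^2\iota_wN)^{-1/\kappa}}\ \le\ C\kappa. \tag{1}$$

For $m=1$ the denominator in (1) is $1/(\iota_wN)$, the reciprocal of the least total transition information of $N$ observations. Since (1) is uniform in $m$, it also applies when the memory grows with $N$.

**Corollary 6.** Fix an MDP with $\nu=1$ and a free state $w$. With unrestricted memory, the minimax error has order $1/\log N$. For every fixed $\eta>0$, this order is attained with $\lceil N^\eta\rceil$ memory states. Attaining it requires $\Omega(\log N/\log\log N)$ bits of memory.

We now construct the observer of Theorem 4, omitting the subscript $w$.

A *source* is a process $(Z_t,Y_t)$ in which $Z_t$ has finitely many states, $Y_t$ is an indicator vector, and the law of $(Z_{t+1},Y_{t+1})$ given the past is a fixed function of $Z_t$. We also require
$$f(z):=\mathbb E[Y_{t+1}\mid Z_t=z]\in\mathcal D.$$
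Every $\pi\in\Pi_{m,w}$ gives a source with at most $m$ states. To see this, let $Z_t$ be the memory state at the $(t+1)$-th arrival at $w$, discard values that never occur, and apply the strong Markov property and Lemma 1(a).

Let $p_I$ be the projection of $\bar Y_I$ onto $\mathcal D$. A *forecast* is a pair $(I,\hat p)$ with $\hat p\in\mathcal D$. Its *cost* is $\|\hat p-p_I\|^2/\Delta^2\in[0,1]$.

**Definition 2.** A *plan* on an interval is a deterministic rule that reads the $Y_t$ in that interval and successively places nonnegative weights on forecasts inside it. Each weight is placed just before its window begins. Weight beyond a total of $1$ is discarded. The plan *succeeds* if its total weight is $1$, and *fails* otherwise.

A plan that always succeeds defines an observer. It draws a uniform number in $(0,1]$ and announces the forecast at which the cumulative weight reaches that number.

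Fix an integer $K\ge1$, and put
$$n=K(K+1),\qquad F_j=\lceil r\rceil n^j,\qquad \Gamma=2^{25}.$$
The *level-$j$ plan* has length $F_j$. The level-$0$ plan places no weight. For $j\ge1$, the level-$j$ plan runs the following two parts together, with part 1 acting first at any common time.

1. **Block forecasts.** Divide the interval into blocks $I_1,\dots,I_{K+1}$ of length $KF_{j-1}$. After block $a\le K$, place weight $1/K$ on $(I_{a+1},p_{I_a})$, provided that the unweighted costs of the earlier block forecasts sum to at most $\Gamma$.

2. **Recursive forecasts.** Divide the interval into $n$ *periods* of length $F_{j-1}$. In period $i$, run a fresh level-$(j-1)$ plan and multiply its weights by $\omega_i/(4n)$. The *stake* $\omega_i$ starts at $\omega_1=1$. Set $\omega_{i+1}=\omega_i+1$ if the unscaled plan of period $i$ succeeds, and $\omega_{i+1}=\max(1,\omega_i-1)$ if it fails.

A long run of successes receives weight proportional to the square of its length. A long stay of the memory in a small set contributes to the variance of a block sum in the same proportion. This is why one of the two parts is likely to succeed.

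**Lemma 7.** Let $\alpha=2(\Gamma+1)/K$.

(a) On every sequence, the first $u$ units of weight placed by the level-$j$ plan have weighted cost at most $\alpha(1+2ju)$.

(b) For every source with at most $2^j-1$ states and every initial state, the level-$j$ plan fails with probability at most $2^{-8}$.

## VI. Examples

Both examples are exact consequences of the preceding bounds.

### A. A Choice Between Two Routes

In the MDP of Example 1, the observer needs $\Theta(\varepsilon^{-\kappa(m)})$ paths to reach error $\varepsilon$.

| Memory states $m$ | 1 | 2 | 3 | 4 | 5–7 | 8 | 9–15 | 16 |
|---|---|---|---|---|---|---|---|---|
| $\kappa(m)$ | 1 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |

A fifth memory state improves the exponent, while a sixth and a seventh do not. The $m$-memory policies of this MDP generate all binary $m$-state hidden Markov sources. The table therefore also gives the rates for the prediction game of [6], [7] against finite-state sources.

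### B. An Agent with Weak Control

Now let the two actions lead to the first target with probabilities $1/2+\delta$ and $1/2-\delta$, and to the second target otherwise. Then $\Delta^2=8\delta^2$, $\iota=2$, and $J=16\delta^2N$. For fixed $m$ and $J\ge1$, the error has order $\delta^2(\delta^2N)^{-1/\kappa}$. It exceeds the stationary error by a factor of order $(\delta^2N)^{1-1/\kappa}$. Memory thus begins to help once the observer has enough data to distinguish the two actions.

## VII. Conclusion

We determined the rate at which an observer can infer the behavior of an agent with a given amount of memory. The exponent does not depend on the MDP, and the agent attains it by switching among admissible stationary policies on geometrically spaced time scales.

Several quantitative questions remain. The two sides of (1) differ by a factor of order $\kappa^2$, and we have not optimized the universal constants. For $\nu<1$ we determined the rate but not its dependence on the MDP. Finally, our budget counts observed transitions. With a budget of paths, the agent could also reduce its visits to observed states, as in [1], and combining the two mechanisms optimally is open.

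## Appendix A: Proofs for Section IV

### Proof of Lemma 1

Consider any rule for generating one path with finite expected length. Let $x_{s,a}$ be its residence times and $x_s=\sum_ax_{s,a}$. On $S'=\{s:x_s>0\}$, define $\pi_{s,a}=x_{s,a}/x_s$. For nonterminal $q$,
$$x_q=\mathbf 1\{q=s_0\}+\sum_{s\in S'}x_s\mathcal P^\pi_{s,q}.$$
Every state of $S'$ is reachable under $\pi$. If a nonempty subset of $S'$ were closed under $\mathcal P^\pi$, summing these equations over it would show that it neither contains $s_0$ nor receives any flow from outside. This contradicts reachability. Hence $\pi$ terminates, the equations have a unique solution on $S'$, and $x^\pi=x$. The probability of reaching $C_{reach}$ is linear in $x$, so it is preserved too.

A path of an admissible finite-memory policy is generated by a finite Markov chain that is absorbed almost surely, so its expected length is finite. The preceding paragraph now gives (a). Applied to a random choice between two stationary policies, it shows that the set $Q$ of residence-time vectors of admissible stationary policies is convex. Averaging finitely many points of $Q$ gives (b).

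For (c), let $w$ be free. Choose usable actions $a,a'$ and a state $q=q(w)$ with $\mathcal P_{w,a,q}\ne\mathcal P_{w,a',q}$. In $\pi^\circ$, move a small signed amount $\eta$ of probability from $a$ to $a'$ at $w$. The support is unchanged, so the policy still terminates.

The success probability from $w$ is the probability of success without returning to $w$, divided by the probability of no return. Both are affine in $\eta$, so their ratio is monotone near $0$. Thus one sign of $\eta$ preserves admissibility, and the linear function
$$\Lambda_w(x)=\sum_ax_{w,a}\big(\mathcal P_{w,a,q}-\mathcal P^{\pi^\circ}_{w,q}\big)$$
is not identically zero on $Q$.

Since $Q$ is convex, it contains a point $x'$ at which none of the finitely many $\Lambda_w$ vanishes. Let $\pi^\theta$ have residence times $(1-\theta)x^{\pi^\circ}+\theta x'$. Then
$$\mathcal P^{\pi^\theta}_{w,q}-\mathcal P^{\pi^\circ}_{w,q}=\frac{\theta\Lambda_w(x')}{(1-\theta)x^{\pi^\circ}_w+\theta x'_w},$$
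which is strictly monotone in $\theta$. ∎

### Proof of Theorem 2

Constants $c>0$ may change between occurrences and may depend on the MDP, the task, and $m$. Fix a free $w$. Let $y_t$ be coordinate $q(w)$ of $Y_t$, and let $p(z)\in(0,1)$ be its mean in memory state $z$. The function $p$ is strictly monotone. Let $\gamma>0$ be its smallest gap.

If $m=1$ or $N$ is bounded, any stationary $\pi^\theta$ suffices, because its error is at least $c/N$. So assume that $b\ge1$ and $K$ is large.

From a visit to $w$ with $z\ne\dagger$,
$$\rho_i/A\ \le\ \Pr(\text{a refresh of level}\ge i\text{ occurs before the next visit})\ \le\ A\rho_i. \tag{2}$$
The upper bound holds because the expected number of intervening restarts is at most $A$. It also holds before the first visit. Hence, with probability at least $3/4$, the memory is not $\dagger$ when the observer announces.

Let $U=y_1+\dots+y_\ell$ for a window that starts in any memory state $z\ne\dagger$. By the strong Markov property, it suffices to prove
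$$\operatorname{Var}(U)\ge c\,\ell^2/K\qquad(1\le\ell\le N). \tag{3}$$
By (2), such a window avoids $\dagger$ with probability at least $3/4$.

*Short windows: $\ell\le c_1K$, for a small constant $c_1\le1$.* Couple $U$ with the binomial sum $U'$ obtained by freezing the memory. By (2),
$$\mathbb E(U-U')^2\le A\ell^3/K^2\le Ac_1^2\ell.$$
Since $\operatorname{Var}(U')\ge c\ell$, a small enough $c_1$ gives $\operatorname{Var}(U)\ge c\ell$, and (3) follows.

*Intermediate windows: $c_1K^{2i-1}\le\ell\le K^{2i+1}$ for some $i\in[b]$.* Put $\rho=\rho_i$. The refreshes of level at least $i$ divide the future into cycles $k=0,1,\dots$. Label each cycle by its bits above $i$, or by $\dagger$.

The level of the refresh that ends a cycle, and the newly drawn bits, are independent of the contents of that cycle. Hence the cycles are independent given all labels. In each cycle with $k\ge1$ and label other than $\dagger$, bit $i$ is constant and uniformly distributed.

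Let $T_k$ be the number of transitions out of $w$ in cycle $k$, and let $R_k$ be the number of window positions left when it starts. Put $t_k=T_k\wedge R_k$, and let $U_k$ be the cycle's contribution to $U$. Prescribing all the $t_k$ imposes a separate condition on each cycle, so it preserves independence. Therefore
$$\operatorname{Var}(U)\ge\sum_k\mathbb E\operatorname{Var}(U_k\mid \text{label of }k,\ R_k,\ t_k). \tag{4}$$

Call a cycle *eligible* if $k\ge1$, its label is not $\dagger$, and $R_k\ge\ell/2$. After each of the first $\lfloor\ell/2\rfloor$ transitions, an eligible cycle starts before the next visit with probability at least $\frac34(\rho-\rho_{b+1})/A$. Since $\rho_{b+1}\le\rho/4$, the expected number of eligible cycles is at least $c\rho\ell$.

Fix the label and $R_k$ of an eligible cycle. Each value of bit $i$ confines $p(z)$ to an interval, and the two intervals are at least $\gamma$ apart. Let $L=\lfloor1/(4A\rho)\rfloor$. For $t\le L$, let $E_t$ be the event that $T_k\ge t$ and that the sum of the first $t-1$ outputs differs from the sum of their conditional means by at most $\gamma t/8$.

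Given either value of bit $i$, (2) and Chebyshev's inequality for martingales give
$$\Pr(E_t)\ge\frac3{4A}-\frac{16}{\gamma^2t}\ge\frac1{2A}$$
for large $t$. On $E_t$, again for large $t$, the average of the first $t$ outputs is within $\gamma/4$ of the corresponding interval. Any fixed number is at least $\gamma/4$ away from one of these two enlarged intervals.

If $R_k\le L$, we use $E_{R_k}$. It shows that every function of $t_k$ estimates $U_k$ with mean squared error at least $cR_k^2$.

If $R_k>L$, we use each integer $t\in[L/2,L]$. The event $E_t$ is determined at the $t$-th arrival, so (2) gives $\Pr(E_t,\,T_k=t)\ge\rho/(2A^2)$ for either bit. Summing over $t$ gives mean squared error at least $c\rho L^3\ge c/\rho^2$.

All values of $t$ used here are at least $cK$, so they are large. Now (4) yields
$$\operatorname{Var}(U)\ge c\rho\ell\,(\ell\wedge\rho^{-1})^2=c\,\ell^2\min\big(\rho\ell,\,1/(\rho\ell)\big)\ge c\,\ell^2/K.$$

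*Long windows: $K^{2b+1}<\ell\le N$.* Here $\dagger$ is present and $\ell\ge N/K$. By (2), the memory enters $\dagger$ within the first $\gamma\ell/8$ transitions with probability at least $c/K$. Given this event, Chebyshev's inequality places $U/\ell$ within $\gamma/4$ of $p(\dagger)$ with probability at least $1/2$.

On the other hand, with probability at least $1/2$ the window avoids $\dagger$ and $U/\ell$ is within $\gamma/4$ of the interval spanned by the other values of $p$. These two ranges are at least $\gamma/2$ apart, which proves (3). ∎

### Proof of Theorem 3

*Construction.* Choose distributions $\mu^0,\mu^+,\mu^-$ on the usable actions at $w$ such that $\mu^0$ attains $\iota_w$ and $\mu^\pm$ attain the diameter $\Delta_w$. For $|v|\le5$, let
$$\mu_v=\tfrac13\Big[\pi^\circ_w+\mu^0+\big(\tfrac12+\tfrac v{10}\big)\mu^++\big(\tfrac12-\tfrac v{10}\big)\mu^-\Big].$$
The resulting successor distribution $p(v)$ is affine in $v$, with slope of norm $\Delta_w/30$. By concavity, $1-\|p(v)\|^2\ge1/(3\iota_w)$.

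The agent uses $\pi^\circ$ outside $w$ and uses $\mu_v$ at $w$, with $v$ determined by its memory. It has the same possible transitions as $\pi^\circ$, each with at least one third of its probability under $\pi^\circ$. Since $\nu=1$, every path reaches $C_{reach}$ almost surely. Also $w$ is visited infinitely often.

The memory is $(v^{(1)},\dots,v^{(b)})$, where $v^{(i)}\in\{\pm\sqrt{(b+1-i)/b}\}$. Put $v^{(b+1)}=0$ and $v=v^{(1)}$. A refresh of level $i$ redraws $v^{(i)},\dots,v^{(1)}$ in that order, each with conditional mean equal to the component above it. Each draw has conditional variance $1/b$. These are the martingale values used in [7].

Put $K=J^{1/\kappa}$, $\rho_i=1/(4rK^{2i})$ for $i\in[b]$, and $\rho_{b+1}=0$. After each transition out of $w$, independently of its action and outcome, a refresh of level $i$ occurs with probability $\rho_i-\rho_{i+1}$. If $m$ is not a power of two, an independent coin also moves the memory, with probability $1/(2N)$, to an absorbing state $\dagger$ in which $v=5$.

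*Analysis.* With probability at least $1/2$, the observer announces while the memory is not $\dagger$. Consider a window of length $\ell\le N$ that starts in such a memory state. Let $\bar v$ be the average of the values $v_0,\dots,v_{\ell-1}$ used in it. The outputs are independent given the memory sequence, so
$$\operatorname{Var}(\bar Y_I)\ge\Delta_w^2\Big(\frac r{3\ell}+\frac{\operatorname{Var}(\bar v)}{900}\Big). \tag{5}$$
It suffices to bound the bracket below by $c/(\kappa K)$.

If $\ell\le16rK$, the first term does so. This covers $m=1$.

Suppose that $16rK<\ell\le4rK^{2b+1}$. Then $\ell\ge4$, and some $\rho=\rho_i$ satisfies $1/K\le\rho\ell\le K$. Condition on avoiding $\dagger$, which loses at most a factor $2$ in the variance bound. Condition further on all refresh times and levels and on all components above $i$.

Each refresh of level at least $i$ starts a segment with an independent draw of $v^{(i)}$, of variance $1/b$. Given that draw, the mean of $v$ throughout the segment equals it. Hence $\operatorname{Var}(\ell\bar v)$ is at least $1/b$ times the expected sum of the squared lengths of these segments. Counting pairs of positions in a common segment gives
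$$\operatorname{Var}(\ell\bar v)\ge\frac1b\sum_{1\le t\le t'<\ell}\big(1-(1-\rho)^t\big)(1-\rho)^{t'-t}.$$
There are at least $\ell/8$ integers $t\in[\ell/4,\ell/2]$. For each of them, the first factor is at least $(1\wedge\rho\ell)/8$, and the sum of the second over $t'$ is at least $(1\wedge\rho\ell)/(4\rho)$. Thus
$$\operatorname{Var}(\bar v)\ge\frac{\min(\rho\ell,1/(\rho\ell))}{256b}\ge\frac1{256bK}.$$

In the remaining case, $\dagger$ is present and $\ell\ge\max(4,N/K)$. With probability at least $\ell/(12N)$, the memory enters $\dagger$ within $\ell/2$ steps, and then $\bar v\ge2$. With probability at least $1/2$, the window avoids $\dagger$, and then $\bar v\le1$. So $\operatorname{Var}(\bar v)\ge1/(24K)$. ∎

## Appendix B: Proofs for Section V

Fix a source, with filtration $\mathcal F_t$ and state transition matrix $P$. The vectors $Y_{t+1}-f(Z_t)$ are martingale differences with conditional variance at most $1/\iota=\Delta^2r$. For a window $I=\{t+1,\dots,t+\ell\}$, it follows that
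$$\mathbb E\Big[\big\|\bar Y_I-\tfrac1\ell\textstyle\sum_{t'\in I}f(Z_{t'-1})\big\|^2\,\Big|\,\mathcal F_t\Big]\le\Delta^2r/\ell. \tag{6}$$

For an integer $\ell\ge1$, put $\lambda=1-1/\ell$ and
$$h=\sum_{t\ge0}\lambda^tP^tf.$$
Then $h(z)/\ell\in\mathcal D$ and $Ph-h=Ph/\ell-f$. Consequently,
$$\|Ph(z)-h(z)\|\le\Delta,\qquad \|h(z)-h(z')\|\le\Delta\ell. \tag{7}$$

The next lemma bounds the fluctuation of a block average by the time spent in sets containing at most half of the states.

**Lemma 8.** Let $I=[\ell]$.

(a) For every $p_*\in\mathcal D$ and every initial state,
$$\mathbb E\|p_I-p_*\|^2\le\frac{2\Delta^2r}\ell+\frac{56\Delta}{\ell^2}\sum_{t=0}^{2\ell-1}\mathbb E\|h(Z_t)-\ell p_*\|.$$

(b) Suppose that there are at most $2k+1$ states. Define
$$\tau_B=\min\{t\ge0:Z_t\notin B\},\qquad e(z)=\max_{|B|\le k}\mathbb E_z[\tau_B\wedge\ell].$$
There is $p_*\in\mathcal D$ such that, for every initial state,
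$$\frac{\mathbb E\|p_I-p_*\|^2}{\Delta^2}\le\frac{2r}\ell+\frac{224}{\ell^2}\sum_{t=0}^{2\ell-1}\mathbb E\,e(Z_t).$$

*Proof.* (a) Put $g=h-\ell p_*$ and $G=\Delta\sum_{t<2\ell}\mathbb E\|g(Z_t)\|$. By (7), $\mathbb E_z\|g(Z_t)\|\ge\|g(z)\|-\Delta t$. Since $\|g(z)\|\le\Delta\ell$, summing the positive parts gives
$$\|g(z)\|^2\le2\Delta\sum_{t<\ell}\mathbb E_z\|g(Z_t)\|. \tag{8}$$

Let $M=\sum_{t<\ell}\big(g(Z_{t+1})-Pg(Z_t)\big)$. From $f-p_*=g-\lambda Pg$ we obtain
$$\sum_{t<\ell}\big(f(Z_t)-p_*\big)=g(Z_0)-\lambda g(Z_\ell)+\frac1\ell\sum_{t=1}^{\ell-1}g(Z_t)+\lambda M.$$
By (8), each of the first two terms has second moment at most $2G$. The third has second moment at most $G$, by convexity and $\|g\|\le\Delta\ell$. For the last, we use $\|Pg\|^2\ge\|g\|^2-2\Delta\|g\|$ and then (8) at time $\ell$:
$$\mathbb E\|M\|^2=\sum_{t<\ell}\mathbb E\big(\|g(Z_{t+1})\|^2-\|Pg(Z_t)\|^2\big)\le\mathbb E\|g(Z_\ell)\|^2+2\Delta\sum_{t<\ell}\mathbb E\|g(Z_t)\|\le2G.$$
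The whole sum therefore has second moment at most $(1+3\sqrt2)^2G\le28G$. Combining this with (6) and $\|p_I-p_*\|\le\|\bar Y_I-p_*\|$ proves (a).

(b) Fix a unit vector $u$, put $\psi=\langle u,h\rangle$, and let $\psi_0$ be a median of the values of $\psi$, counting each state once. The set $B=\{\psi>\psi_0\}$ has at most $k$ states. Optional stopping and (7) give
$$\psi(z)-\psi_0\le\Delta\ell\Pr\nolimits_z(\tau_B>\ell)+\Delta\,\mathbb E_z[\tau_B\wedge\ell]\le2\Delta e(z).$$
The same argument bounds $\psi_0-\psi(z)$. As $u$ is arbitrary,
$$\|h(z)-h(z')\|\le2\Delta\big(e(z)+e(z')\big).$$
Let $z_*$ minimize $e$ and put $p_*=h(z_*)/\ell$. Then $\|h(z)-\ell p_*\|\le4\Delta e(z)$, and (a) applies. ∎

### Proof of Lemma 7

The quantity $\omega_i(\omega_i-1)/2$ starts at zero and is nonnegative. It increases by $\omega_i$ after a success and decreases by $\omega_i-1$ after a failure. Since $\omega_T\le n$ for $T\le n$, it follows that
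$$\sum_{i\le T}\omega_i\ \le\ 2\sum_{i<T,\ i\text{ succeeds}}\omega_i+2n\qquad(T\le n). \tag{9}$$
We prove both parts by induction on $j$. Both are trivial for $j=0$.

**(a)** The block forecasts have weighted cost at most $(\Gamma+1)/K=\alpha/2$. Consider the recursive forecasts among the first $u$ units of weight, and let $T$ be the last period they reach. Every successful period before $T$ contributed weight $\omega_i/(4n)$, so (9) gives
$$\sum_{i\le T}\frac{\omega_i}{4n}\le2u+\frac12.$$
By induction, these forecasts have weighted cost at most $\alpha(2u+1/2)+2(j-1)\alpha u$. Adding $\alpha/2$ proves (a).

**(b)** Put $k=2^{j-1}-1$, $F=F_{j-1}$, and $\ell=KF$. The source has at most $2k+1$ states. Take $e$ and $p_*$ from Lemma 8(b). For the analysis, we continue the periods beyond $n$ and evaluate the level-$(j-1)$ plan on each.

*Step 1: small sets.* For every set $B$ of at most $k$ states, conditionally on the past,
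$$\Pr(\text{the next period fails and }Z\text{ stays in }B\text{ throughout it})\le2^{-8}. \tag{10}$$
To see this, redirect every move out of $B$ to a fixed state of $B$, leaving the output unchanged. This gives a source with at most $k$ states that agrees with the original source until it leaves $B$. The induction hypothesis applies to it.

*Step 2: exit times and runs of successes.* Call a run of $d$ consecutive periods *good* if at most $d/4$ of them fail. By (10) and a union bound over the possible sets of failures, the probability that a given run is not good while $Z$ stays in $B$ is at most
$$2^d(2^{-8})^{d/4}=2^{-d}.$$

Let $G_i$ be the number of $d\in[K]$ for which the run $i+1,\dots,i+d$ is good. For $(i-1)F\le t<iF$, choose $B$ attaining $e(Z_t)$. The time from $t$ until exit from $B$, capped at $\ell$, is at most
$$2F+F\cdot\#\{d\in[K]:Z\text{ stays in }B\text{ from }t\text{ through }(i+d)F\}.$$
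Taking conditional expectations gives
$$e(Z_t)\le F\big(3+\mathbb E[G_i\mid\mathcal F_t]\big). \tag{11}$$

*Step 3: counting good runs.* Let $T$ be the first period at whose end the successful stakes sum to at least $4n$. Put $T=n$ if this has not happened by period $n$. By (9), $\sum_{i\le T}\omega_i\le10n$.

A good run of length $d$ ending in period $i'<T$ forces $\omega_{i'+1}\ge d/2$. So at most $2\omega_{i'+1}$ good runs end there, and at most $20n$ end before period $T$. At most $K(K+1)=n$ other runs are counted in $\sum_{i\le T}G_i$. Hence $\sum_{i\le T}G_i\le21n$.

The event $\{t<TF\}$ belongs to $\mathcal F_t$. Summing (11) therefore gives
$$\mathbb E\sum_{t<TF}e(Z_t)\le24nF^2\le48\ell^2. \tag{12}$$

*Step 4: the block forecasts.* Define
$$X=\sum_{a:\,(a-1)\ell<TF}\|p_{I_a}-p_*\|^2/\Delta^2.$$
Whether a block is included is known at its start, so Lemma 8(b) applies conditionally to each term. The resulting sums cover each time at most twice and involve only times below $TF+2\ell$. Using $e\le\ell$, $r\le F$, and (12),
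$$\mathbb EX\le\frac{2r(K+1)}\ell+\frac{448}{\ell^2}\big(48\ell^2+2\ell^2\big)<2^{15}.$$

If the plan fails, neither part has placed weight $1$. Then $T=n$, and the block costs sum to more than $\Gamma$. Therefore
$$4X\ge\sum_{a=1}^K\|p_{I_{a+1}}-p_{I_a}\|^2/\Delta^2>2^{25}.$$
By Markov's inequality, this has probability at most $2^{-8}$. ∎

### Proof of Theorem 4

Here $C$ denotes universal constants. By (6), announcing a fixed point of $\mathcal D$ for the window $[N]$ has error at most $2\Delta^2+2/(\iota N)$. This is at most $4/N$ if $\Delta=0$ or $J<1$. Assume from now on that $\Delta>0$ and $J\ge1$. Since $\Delta^2\le2$ and $\iota\ge1$, we have $\Delta^2J^{-1/\kappa}\le2N^{-1/\kappa}$, so it suffices to prove the second bound.

Define the *charge* of a forecast $(I,\hat p)$ as its cost plus $r/|I|$. By (6), the conditional mean of $\|\bar Y_I-p_I\|^2$ is at most $\Delta^2r/|I|$. Weights are placed before their windows begin, so a plan that always succeeds gives an observer with
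$$\sigma_w\le2\Delta^2\,\mathbb E[\text{total weighted charge}]. \tag{13}$$
Every window of a level-$j$ plan has length at least $Kr$. By Lemma 7(a), its weighted charge is at most $C(j+1)/K$ on every sequence. Its length is at most $4r(2K)^{2j}$.

*Case 1: $m$ is not a power of two.* For each power of two $K\ge1$ with $(128K)^2\le J$, let $j(K)$ be the largest $j$ with $(128K)^{2j}\le J$. Run the level-$j(K)$ plans with these parameters one after another, in decreasing order of $K$, discarding weight beyond a total of $1$.

The plans with $j(K)=j$ have total length at most $6N\cdot64^{-2j}$, so all plans end before time $N/2$. Place any remaining weight on a fixed point of $\mathcal D$ for the rest of $[N]$. This observer does not depend on $m$.

Every forecast has charge at most $3$, which suffices if $J^{1/\kappa}<128$. Otherwise, let $K_*$ be the largest power of two with $(128K_*)^\kappa\le J$. The plans with $K>K_*$ have $j(K)<\kappa/2$, so their total weighted charge is at most $C\kappa/K_*$.

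For $K=2^{-a}K_*$ with $a\ge0$, the inequality $J<(256K_*)^\kappa$ gives
$$\kappa/2\le j(K)\le(a+2)\kappa/2.$$
Since $m\le2^{\kappa/2}-1$, each of these plans fails with conditional probability at most $2^{-8}$. The plan with index $a$ thus receives weight with probability at most $2^{-8a}$, and the final forecast does so with probability at most $1/K_*$. The expected total charge is at most
$$\frac{C\kappa}{K_*}\Big(1+\sum_{a\ge0}(a+2)2^{-7a}\Big)+\frac3{K_*}\le C\kappa J^{-1/\kappa}.$$

*Case 2: $m=2^j$, so $\kappa=2j+1$.* If $J^{1/\kappa}<128$, the fixed forecast suffices. Otherwise put
$$K=\lfloor J^{1/\kappa}/128\rfloor,\qquad F=F_j,\qquad \ell=16KF.$$
Then $2\ell\le N$. On $I_1=[\ell]$, run $16K$ consecutive level-$j$ plans with their weights divided by $K$. Their total weighted charge is at most $C\kappa/K$. Place any remaining weight on $(I_2,p_{I_1})$, where $I_2=\{\ell+1,\dots,2\ell\}$.

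It remains to bound the expected weighted charge of this final forecast by $C/K$. Let $H$ be the diameter of the set of values of $h$ for this $\ell$.

Suppose that $H\le8\Delta F$. Apply Lemma 8(a) with $p_*=h(z)/\ell$ for any fixed $z$. It gives $\mathbb E\|p_{I_a}-p_*\|^2\le57\Delta^2/K$ for $a=1,2$, which suffices.

Suppose that $H>8\Delta F$. Choose $z^+,z^-$ attaining $H$, and put
$$\psi(z)=\big\langle h(z^+)-h(z^-),\,h(z)-h(z^-)\big\rangle/H\in[0,H].$$
If $\psi(z)\le H/2$, optional stopping and (7) show that the source started at $z$ hits $z^+$ within $F$ steps with probability at most $(H/2+\Delta F)/H\le5/8$. If $\psi(z)>H/2$, the same holds for $z^-$.

Thus, from every state, the source stays for $F$ steps in a specified set of at most $2^j-1$ states with probability at least $3/8$. By Lemma 7(b) and the argument for (10), each level-$j$ plan succeeds with conditional probability at least $3/8-2^{-8}>1/4$.

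The final forecast receives weight only if fewer than $K$ of the $16K$ plans succeed. By comparison with a binomial variable and Chebyshev's inequality, this has probability at most $1/(3K)$. Its charge is at most $2$, so its expected weighted charge is again at most $C/K$.

In both cases, (13) gives the claimed bound. ∎

### Proof of Corollary 6

Drucker's rule [6], in the form given in [7, Lemma 2.1], chooses two adjacent windows independently of the data and predicts the average of the second by the average of the first. Its expected squared error on any sequence in $[0,1]^{2^k}$ is at most $1/k$. Applied to each coordinate of $Y_t$, it has error at most $|S|/\lfloor\log_2N\rfloor$ against any policy.

For $m=\lceil N^\eta\rceil$, we have $\kappa=\Theta(\log N)$, so Theorem 3 gives a lower bound of order $1/\log N$.

Finally, if $V_w(m,N)\ge c/\log N$, then Theorem 4 gives $N^{1/\kappa}=O(\kappa\log N)$. Either $\kappa\ge\log N$ or $N^{1/\kappa}=O(\log^2N)$. In both cases $\kappa=\Omega(\log N/\log\log N)$, and $\log_2m\ge(\kappa-2)/2$. ∎
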